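# Certifying Smoothed Policies for Reinforcement Learning through a Monotonicity Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing gives reinforcement learning (RL) agents provable guarantees against perturbed observations. The CROP framework of Wu et al. (2022) certifies a radius within which a smoothed Q-function keeps its action, along with lower bounds on the cumulative reward. Existing proofs of this radius use either the Neyman–Pearson lemma or a gradient bound obtained from an extremal problem. We give a shorter, self-contained proof from one identity, which shows that *the gap between a smoothed function and the normal CDF, suitably rescaled, is monotone along a line*. All four theorems of CROP follow at full strength. The identity also certifies the boundary of the ball for continuous networks. It streamlines the classical likelihood-ratio argument and is not a new principle.

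## 1 Introduction

An RL agent can be misled by small changes to the states it observes. Wu et al. (2022) address this by averaging the Q-function over Gaussian noise. Their main theorem turns the two largest smoothed action values into a radius within which the action cannot change. Their tree search for certified rewards is built on this radius.

The difficulty lies in a sharp bound on how far a Gaussian average can move when its center is shifted. Wu et al. take this bound from Salman et al. (2019), who differentiate the average and solve a constrained maximization problem. The other standard route uses hypothesis testing (Cohen et al., 2019; Levine et al., 2019). We ask: *can the radius be read off from a single formula?*

It can. Let $f$ take values in $[0,1]$, let $Z$ be a standard Gaussian vector, and let $\Phi$ be the standard normal CDF. Completing the square gives

$$
e^{t^2/2}\big(\mathbb E f(te_1+Z)-\Phi(t)\big)=\mathbb E\big[(f(Z)-\mathbf 1_{\{Z_1>0\}})\,e^{tZ_1}\big].
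$$

For each value of $Z$, the integrand on the right is nonincreasing in $t$. So once the smoothed function meets $\Phi$, it can never rise above it. Placing the origin so that they meet at the clean state gives the certificate.

**Technical Contributions.**

- We prove the certified radius and its top-$k$ extension (Theorems 1 and 4) with no derivative, extremal problem, likelihood-ratio threshold or testing lemma. The complete argument is Appendices A.1 and A.2.
- We show that, for continuous networks, the action is also preserved on the boundary of the certified ball.
- We derive both reward bounds (Theorems 2 and 3) from the same lemma. The expectation bound has half the original loss term, and both bounds hold against adaptive attacks.

Theorems 1–4 are numbered as in Wu et al. (2022). No proof below relies on a cited result.

## 2 Preliminaries

**Q-learning.** We consider a Markov decision process with states in $\mathbb R^N$, a finite action set $\mathcal A$, reward function $R$ and discount factor $\gamma$. A trained network is a measurable map $Q^\pi:\mathbb R^N\times\mathcal A\to[V_{\min},V_{\max}]$, where $V_{\min}<V_{\max}$. Its greedy policy is $\pi$. Ties are broken by an arbitrary fixed rule, and all norms are Euclidean.

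**Gaussian Smoothing.** Fix $\sigma>0$. For measurable $f:\mathbb R^n\to[0,1]$, put

$$\tilde f(x)=\mathbb E f(x+\sigma Z),\qquad Z\sim\mathcal N(0,I_n).$$

We set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$. If $\tilde f$ equals $0$ or $1$ at one point, then $f$ equals that constant almost everywhere, so $\tilde f$ is constant.

## 3 Robustness Certification in Q-learning

At step $t$, an adversary replaces the observed state $s_t$ by $s_t+\delta_t$, where $\|\delta_t\|\le\varepsilon$. The true state is unaffected. We use the two criteria of Wu et al. (2022).

**Definition 1 (Per-state action).** For a given policy and state $s$, let $\bar\varepsilon(s)$ be the supremum of all $\varepsilon$ such that the policy takes the same action at $s+\delta$ as at $s$ whenever $\|\delta\|\le\varepsilon$. A certificate is a lower bound on $\bar\varepsilon(s)$.

**Definition 2 (Cumulative reward).** The return of an episode with $H$ steps is $J=\sum_{t=0}^{H-1}\gamma^tR(s_t,a_t)$. We assume that it lies in $[J_{\min},J_{\max}]$, where $J_{\min}<J_{\max}$. A certificate is a lower bound on the attacked return, its mean, or one of its percentiles.

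## 4 Robustness Certification Strategies for Per-State Action

The locally smoothed Q-function and its policy are

$$
\widetilde Q^\pi(s,a)=\mathbb E\,Q^\pi(s+\sigma Z,a),\qquad \tilde\pi(s)=\arg\max_a\widetilde Q^\pi(s,a).
$$

**Lemma 1 (Shift bound).** *Let $f:\mathbb R^n\to[0,1]$ be measurable, and write $\tilde f(x)=\Phi(b)$ with $b\in[-\infty,\infty]$. For every $\delta\in\mathbb R^n$, with $d=\|\delta\|/\sigma$,*

$$\Phi(b-d)\le\tilde f(x+\delta)\le\Phi(b+d).$$

*Both inequalities are strict if $f$ is continuous, $b$ is finite and $\delta\ne0$.*

The proof, in Appendix A.1, applies the identity of Section 1 on the line through $x$ and $x+\delta$.

Fix a state $s$. List the actions as $a_1=\tilde\pi(s),a_2,\dots$ in nonincreasing order of $\widetilde Q^\pi(s,\cdot)$, and define

$$
b_j=\Phi^{-1}\!\left(\frac{\widetilde Q^\pi(s,a_j)-V_{\min}}{V_{\max}-V_{\min}}\right).
$$

A difference of two equal infinite values is read as $0$.

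**Theorem 1 (Certified radius).** *Let $r=\frac\sigma2(b_1-b_2)$. Then $\tilde\pi(s+\delta)=\tilde\pi(s)$ whenever $\|\delta\|<r$, so $r\le\bar\varepsilon(s)$ for the policy $\tilde\pi$. If $Q^\pi$ is continuous in the state, the action is also unchanged when $\|\delta\|=r$.*

The proof is in Appendix A.2. Wu et al. assert the boundary case, but their argument leaves open a tie there. Standard networks are continuous, with or without output clipping, so Theorem 1 settles this case for them.

Without continuity, a tie can occur. Take $N=\sigma=1$ and two actions with values $\mathbf 1_{\{s>0\}}$ and $\mathbf 1_{\{s\le0\}}$. At any $s>0$ we get $r=s$, and the smoothed values tie at $\delta=-s$. The action flips beyond that point, so the radius cannot be enlarged in general.

## 5 Robustness Certification Strategies for the Cumulative Reward

### 5.1 Certification of Cumulative Reward based on Global Smoothing

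The $\sigma$-randomized policy plays $a_t=\pi(o_t)$, where $o_t=s_t+\delta_t+\sigma Z_t$ and $Z_t$ is fresh standard Gaussian noise. Let $J_0$ be its return with no attack and $J_\varepsilon$ its return under attack. Put $D=\varepsilon\sqrt H/\sigma$.

Wu et al. treat perturbation sequences fixed in advance. We also allow *adaptive* attacks, in which $\delta_t$ is a measurable, possibly randomized, function of the history up to $s_t$, chosen before $Z_t$ is drawn.

**Lemma 2 (Comparison of returns).** *Let $\psi:[J_{\min},J_{\max}]\to[0,1]$ be measurable, and write $\mathbb E\psi(J_0)=\Phi(b)$. For every fixed or adaptive attack,*

$$\Phi(b-D)\le\mathbb E\psi(J_\varepsilon)\le\Phi(b+D).$$

**Mean Smoothing.** A linear $\psi$ gives the first reward bound.

**Theorem 2 (Expectation bound).** *With $L=\frac{J_{\max}-J_{\min}}{\sigma}\sqrt{2/\pi}$,*

$$\mathbb E J_\varepsilon\ge\mathbb E J_0-\tfrac12L\varepsilon\sqrt H.$$

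This implies the original bound, which subtracts $L\varepsilon\sqrt H$.

**Percentile Smoothing.** An indicator $\psi$ gives the second bound. Following Wu et al., define the $p$-th percentile of $X$ as $q_p(X)=\sup\{y:\mathbb P(X\le y)\le p\}$.

**Theorem 3 (Percentile bound).** *For $p\in(0,1)$ and $p'=\Phi(\Phi^{-1}(p)-D)$,*

$$q_{p'}(J_0)\le q_p(J_\varepsilon).$$

The return may have atoms, as game scores do. The three proofs are in Appendices A.3–A.5.

### 5.2 Certification of Cumulative Reward based on Local Smoothing

We return to the policy $\tilde\pi$ and the notation of Section 4.

**Theorem 4 (Top-$k$ radius).** *For $1\le k<|\mathcal A|$, let $r^k=\frac\sigma2(b_1-b_{k+1})$. Then $\tilde\pi(s+\delta)\in\{a_1,\dots,a_k\}$ whenever $\|\delta\|<r^k$. If $Q^\pi$ is continuous in the state, this also holds when $\|\delta\|=r^k$.*

We prove this together with Theorem 1 in Appendix A.2.

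In a deterministic environment, grow a tree of depth $H$ from the initial state. At each node, keep the top $k$ actions for the least $k$ with $\varepsilon<r^k$, or all actions if there is no such $k$. By Theorem 4 and induction on time, every attacked trajectory stays in this tree. The smallest return at a leaf is therefore a lower bound on the attacked return. This is the certificate behind CROP's tree search.

## 6 Related Work

**Proofs of the Radius.** The inequality in Lemma 1 is known. For indicator functions it is the Gaussian shift inequality (Kuelbs and Li, 1998). Cohen et al. (2019) obtain the radius for classifiers from the Neyman–Pearson lemma (1933). There are two standard proofs for bounded functions.

- Levine et al. (2019) replace the function by a Bernoulli variable, apply the Gaussian Neyman–Pearson lemma to two half-spaces, and compute four probabilities. Their Theorem 1 is essentially the radius theorem.
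- Salman et al. (2019) differentiate $\Phi^{-1}\circ\tilde f$ and maximize a directional derivative over all $f$ with a given mean. The resulting gradient bound gives the Lipschitz property used in CROP.

The shortest earlier argument we know writes out the Neyman–Pearson step directly. One chooses a half-space $S$ of matching mass and finds the value $\lambda$ of the likelihood ratio $\Lambda$ on its boundary. One then integrates $(f-\mathbf 1_S)(\Lambda-\lambda)\le0$ and evaluates the shifted measure of $S$.

Our proof uses the same sign pattern. Moving the origin to the boundary of $S$ removes $\lambda$ and merges the remaining steps into one identity, which gives both bounds and their strictness. Against that written-out argument, the saving is only a few lines. Against the two published proofs above, it removes the testing lemma and the randomization, or the differentiation and the extremal problem.

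**Sign-Change Arguments.** Rescaling a Laplace integral at the point where its integrand changes sign is a classical device from Laguerre's rule of signs (Pólya and Szegő, 1976, Part Five). Karlin and Rubin (1956) use the related single-crossing property of monotone likelihood ratio families. We have not seen the identity used for smoothing certificates, but the underlying idea is theirs.

**Reward Certificates.** The percentile bound goes back to Chiang et al. (2020). Kumar et al. (2022) prove an adaptive Neyman–Pearson lemma for attacks with a total budget. Lemma 2 is a special case of their result, and also of Gaussian composition (Dong et al., 2022). Our short proof of its adaptive part simulates the interaction from non-adaptive Gaussian noise, an idea used by Smith and Thakurta (2022).

**Conclusions.** One monotone function yields all four theorems of CROP. Their only analytic ingredient is the formula for a shifted Gaussian density.

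## References

- P. Chiang, M. Curry, A. Abdelkader, A. Kumar, J. Dickerson, T. Goldstein. Detection as regression: Certified object detection by median smoothing. *NeurIPS*, 2020.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019. arXiv:1902.02918.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.
- S. Karlin, H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 1956.
- J. Kuelbs, W. V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, Birkhäuser, 1998.
- A. Kumar, A. Levine, S. Feizi. Policy smoothing for provably robust reinforcement learning. *ICLR*, 2022. arXiv:2106.11420.
- A. Levine, S. Singla, S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
- J. Neyman, E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A* 231, 1933.
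- G. Pólya, G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.
- H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019. arXiv:1906.04584.
- A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.
- F. Wu, L. Li, Z. Huang, Y. Vorobeychik, D. Zhao, B. Li. CROP: Certifying robust policies for reinforcement learning through functional smoothing. *ICLR*, 2022. arXiv:2106.09292.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The claim is trivial if $\delta=0$ or $b=\pm\infty$. Otherwise, for a unit vector $u$, put

$$g(z)=f\big(x+\sigma(z-bu)\big),\qquad h(z)=\mathbf 1_{\{\langle z,u\rangle>0\}}.$$

The density of $tu+Z$ is $e^{t\langle z,u\rangle-t^2/2}$ times that of $Z$. Integrating $g-h$ against it gives

$$
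M(t):=e^{t^2/2}\Big(\tilde f\big(x+\sigma(t-b)u\big)-\Phi(t)\Big)=\mathbb E\Big[(g-h)(Z)\,e^{t\langle Z,u\rangle}\Big].
$$

We have $g-h\le0$ where $\langle z,u\rangle>0$, and $g-h\ge0$ elsewhere. So the integrand is nonincreasing in $t$, and hence so is $M$. Since $M(b)=0$,

$$M(b+d)\le0\le M(b-d).$$

The left inequality with $u=\delta/\|\delta\|$ is the upper bound. The right inequality with $u=-\delta/\|\delta\|$ is the lower bound.

If $f$ is continuous, then so is $g$, and it must differ from the step function $h$ on a set of positive measure. Almost everywhere on that set the integrand is strictly decreasing in $t$. Thus $M$ is strictly decreasing, and both bounds are strict. ∎

### A.2 Proof of Theorems 1 and 4

Theorem 1 is the case $k=1$. Put

$$f_j=\frac{Q^\pi(\cdot,a_j)-V_{\min}}{V_{\max}-V_{\min}},$$

so that $\tilde f_j(s)=\Phi(b_j)$. Let $d=\|\delta\|/\sigma$. If $\|\delta\|<r^k$ and $j>k$, then $b_1-d>b_j+d$, and Lemma 1 gives

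$$
\tilde f_1(s+\delta)\ \ge\ \Phi(b_1-d)\ >\ \Phi(b_j+d)\ \ge\ \tilde f_j(s+\delta).
$$

So $a_1$ strictly beats $a_j$ at $s+\delta$, and $a_j$ is not selected.

Now let $\|\delta\|=r^k$ and let $Q^\pi$ be continuous. The case $\delta=0$ is trivial. Otherwise $0<r^k<\infty$, so $b_1$ is finite. The middle inequality still holds weakly, and the first is strict by Lemma 1. ∎

### A.3 Proof of Lemma 2

*Fixed attacks.* For $w=(w_0,\dots,w_{H-1})\in\mathbb R^{HN}$, let $f(w)$ be the mean of $\psi(J)$ when the agent plays $\pi(s_t+w_t)$. With $\delta=(\delta_0,\dots,\delta_{H-1})$, Fubini's theorem gives $\tilde f(0)=\mathbb E\psi(J_0)$ and $\tilde f(\delta)=\mathbb E\psi(J_\varepsilon)$. Since $\|\delta\|\le\varepsilon\sqrt H$, Lemma 1 applies with $d\le D$.

*Adaptive attacks.* We may assume $\varepsilon>0$. For $w\in\mathbb R^H$, run the following auxiliary episode. At step $t$, let the adversary propose $\delta_t$ from the history so far, and set $v_t=\delta_t/\varepsilon$. The agent plays $\pi(o_t)$, where

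$$
o_t=s_t+w_tv_t+\sigma\,(I-v_tv_t^{\top})^{1/2}\,\xi_t
$$

and $\xi_t\sim\mathcal N(0,I_N)$ is fresh noise. The square root exists because $\|v_t\|\le1$. Let $f(w)$ be the mean of $\psi(J)$ in this episode.

Now draw the $w_t$ from $\mathcal N(\mu,\sigma^2)$, independently of each other and of all other randomness. The history up to the proposal $\delta_t$ is independent of $(w_t,\xi_t)$. Given that history, $o_t$ is Gaussian with mean $s_t+\mu v_t$ and covariance

$$\sigma^2v_tv_t^\top+\sigma^2(I-v_tv_t^\top)=\sigma^2I.$$

By induction on $t$, the episode has the clean law when $\mu=0$ and the attacked law when $\mu=\varepsilon$. Hence

$$\tilde f(0)=\mathbb E\psi(J_0),\qquad \tilde f(\varepsilon,\dots,\varepsilon)=\mathbb E\psi(J_\varepsilon).$$

The shift has norm $\varepsilon\sqrt H$, so Lemma 1 applies with $d=D$. ∎

### A.4 Proof of Theorem 2

Apply Lemma 2 with $\psi(y)=(y-J_{\min})/(J_{\max}-J_{\min})$. The normal density is at most $1/\sqrt{2\pi}$, so

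$$\mathbb E\psi(J_\varepsilon)\ge\Phi(b-D)\ge\mathbb E\psi(J_0)-D/\sqrt{2\pi}.$$

Multiply by $J_{\max}-J_{\min}$, and note that $(J_{\max}-J_{\min})D/\sqrt{2\pi}=\frac12L\varepsilon\sqrt H$. ∎

### A.5 Proof of Theorem 3

Suppose $\mathbb P(J_0\le y)\le p'$. Lemma 2 with $\psi=\mathbf 1_{\{\,\cdot\,\le y\}}$ gives

$$\mathbb P(J_\varepsilon\le y)\le\Phi\big(\Phi^{-1}(p')+D\big)=p.$$

So the set whose supremum is $q_{p'}(J_0)$ is contained in the set whose supremum is $q_p(J_\varepsilon)$. ∎
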